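# A Short Error Analysis of an Incremental POD Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fareed and Singler analyzed an incremental SVD algorithm with a weighted inner product and two truncation rules. They proved that, in exact arithmetic, it returns the exact SVD of a matrix whose operator norm distance from the data is at most an error bound accumulated during the computation. We derive this theorem, without auxiliary lemmas, from one identity that holds whichever truncations occur. The identity also shows that the errors of each type accumulate at most as a root sum of squares. Finally, we prove their singular vector bounds, under their gap hypotheses, without deflation or induction. This proof gives bounds that are linear in the data error.

## 1 Introduction

Proper orthogonal decomposition (POD) extracts a small basis from a collection of snapshots. For finite element data, it amounts to a singular value decomposition (SVD) of the snapshot matrix in an inner product weighted by a mass or stiffness matrix. When the snapshots are too numerous to store, the SVD can be updated one column at a time; see [1, 2, 3]. Fareed, Singler, Zhang, and Shen [5] adapted Brand's update [2] to weighted inner products. Their algorithm keeps the rank small by ignoring small projection residuals and discarding small singular values.

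Fareed and Singler [4] added a running error bound to this algorithm. Their main result [4, Theorem 2] states that, in exact arithmetic, each update produces an exact SVD and keeps the bound valid. The proof uses an exact update theorem from [5], two lemmas, and three propositions, and then considers the possible outcomes of an update. A separate deflation argument converts the result into singular vector bounds [4, Theorems 3 and 4].

Later analyses also treat the branches of the update separately. Li, Singler, and He [8, Theorem 6] prove a Hilbert–Schmidt version, using a lemma for each truncation and an interlacing inequality to reduce to three cases. Staykov [9, Proposition 1] identifies the discarded part branch by branch and sums Frobenius norms. Zhang [12] states an operator norm bound of order $\sqrt{s}\,\mathrm{tol}$ for $s$ columns, for a batched variant in a low rank regime. We compare only with the statement of that bound and have not examined its proof.

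In this paper, we verify all outcomes of an update at once. The key observation is that the left factor in Brand's identity only needs to be an isometry on the range of the small middle matrix, and this is true whether or not the residual is ignored. The new SVD and the error can then be read from the same sum. Brand's identity and the final use of the triangle inequality are shared with the earlier proofs; our contribution is to remove the intermediate results and the case analysis.

Section 2 recalls the algorithm. Section 3 proves the main theorem and states its consequences, and Section 4 concludes. The Appendix proves the singular vector bounds by a form of Wedin's residual argument [10].

## 2 Background and Algorithm

Fix a symmetric positive definite $M\in\mathbb R^{m\times m}$. We write $\mathbb R^m_M$ for $\mathbb R^m$ with inner product $(x,y)_M=y^TMx$ and norm $\|\cdot\|_M$. Spaces without a subscript are Euclidean. For a matrix $A:\mathbb R^n\to\mathbb R^m_M$, the operator norm and adjoint are
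$$
\|A\|=\sup_{\|z\|=1}\|Az\|_M,\qquad A^*=A^TM .
$$
The block of $A$ in rows $1,\dots,a$ and columns $1,\dots,b$ is $A_{(1:a,1:b)}$, and a lone colon selects all rows.

**Definition 1.** A *core SVD* of $A:\mathbb R^n\to\mathbb R^m_M$ is a factorization $A=V\Sigma W^T$ with $V^*V=I_k$, $W^TW=I_k$, and $\Sigma$ diagonal with positive nonincreasing diagonal entries. The zero matrix has the empty core SVD, with $k=0$.

Fix tolerances $\mathrm{tol}>0$ and $\mathrm{tol}_{\mathrm{sv}}>0$. The computation starts from a column $c_1\neq0$ with
$$
\Sigma=\|c_1\|_M,\qquad V=c_1/\|c_1\|_M,\qquad W=1,\qquad e=0 .
$$
Each further column is processed by the following update, which is [4, Algorithm 1] in exact arithmetic.

> **Algorithm 1.** *Input:* a core SVD $V\Sigma W^T$ of rank $k$, a column $c$, and a bound $e$.
>
> 1. Compute $d=V^*c$, $\;h=c-Vd$, and $p=\|h\|_M$. Set $q=0$ if $p<\mathrm{tol}$, and $q=p$ otherwise.
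> 2. Set
> $$Q=\begin{bmatrix}\Sigma&d\\0&q\end{bmatrix},\qquad Z=\begin{bmatrix}W&0\\0&1\end{bmatrix},$$
> and compute a full Euclidean SVD $Q=V_Q\Sigma_QW_Q^T$, with singular values $\mu_1\ge\dots\ge\mu_{k+1}$.
> 3. If $p<\mathrm{tol}$ (*$p$ truncation*), set $\ell=k$, $\;\hat V=V\,V_{Q(1:k,1:k)}$, and $e_p=p$. Otherwise set $\ell=k+1$, $\;\hat V=[\,V\ \ h/p\,]V_Q$, and $e_p=0$. In both cases set $\hat W=Z\,W_{Q(:,1:\ell)}$.
> 4. Let $r$ be the number of $\mu_1,\dots,\mu_\ell$ that exceed $\mathrm{tol}_{\mathrm{sv}}$. If $r<\ell$ (*singular value truncation*), set $e_{\mathrm{sv}}=\mu_{r+1}$. Otherwise set $e_{\mathrm{sv}}=0$.
>
> *Output:* $V_+=\hat V_{(:,1:r)}$, $\;\Sigma_+=\operatorname{diag}(\mu_1,\dots,\mu_r)$, $\;W_+=\hat W_{(:,1:r)}$, and $e_+=e+e_p+e_{\mathrm{sv}}$.

The version in [4] differs in three details, none of which affects the analysis.

- It also takes the first branch of step 3 when $k\ge m$. In that event $VV^*=I$, so $p=0<\mathrm{tol}$ already.
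- It has a Gram–Schmidt stage, which leaves $M$-orthonormal columns unchanged.
- Its pseudocode discards nothing if no singular value exceeds $\mathrm{tol}_{\mathrm{sv}}$. Our proof works for every $r\in\{0,\dots,\ell\}$, so it covers either convention.

## 3 Error Analysis

Arithmetic is exact throughout this section, as it is in [4].

### 3.1 Truncation Errors in One Update

The following result contains [4, Theorem 2]. The four cases listed there correspond to the presence or absence of $e_p$ and $e_{\mathrm{sv}}$ in $e_+$.

**Theorem 1.** Let $\tilde U=V\Sigma W^T$ be a core SVD, let $U\in\mathbb R^{m\times n}$ be any matrix with $\|U-\tilde U\|\le e$, and let $c\in\mathbb R^m$. Then the output of Algorithm 1 is a core SVD $\tilde U_+=V_+\Sigma_+W_+^T$, and
$$
\big\|[\,U\ \ c\,]-\tilde U_+\big\|\;\le\;\sqrt{e^2+e_p^2}+e_{\mathrm{sv}}\;\le\;e_+ .
$$

*Proof.* Put $f=h/p$ if $q>0$ and $f=0$ if $q=0$. Let $B=[\,V\ \ f\,]$ and $g=h-qf$, so that $\|g\|_M=e_p$. Write $x_i$ and $y_i$ for the columns of $V_Q$ and $W_Q$. The triangular matrix $Q$ has rank $\ell$, and block multiplication gives
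$$
[\,\tilde U\ \ \ c-g\,]=BQZ^T=\sum_{i=1}^{\ell}\mu_i\,(Bx_i)(Zy_i)^T. \tag{3.1}
$$

This sum is a core SVD. The vectors $Zy_i$ are orthonormal because $Z^TZ=I$. Since $V^*h=0$, we have $B^*B=\operatorname{diag}(I_k,\|f\|_M^2)$. This is the identity unless the last row of $Q$ vanishes, so
$$
B^*BQ=Q .
$$
Thus $B$ is an isometry on the range of $Q$. That range contains $x_1,\dots,x_\ell$, so $Bx_1,\dots,Bx_\ell$ are $M$-orthonormal.

By step 3, the vectors $Bx_i$ and $Zy_i$, $i\le\ell$, are the columns of $\hat V$ and $\hat W$. The output is therefore the core SVD formed by the first $r$ terms of (3.1). If $R$ denotes the sum of the remaining terms, then
$$
[\,U\ \ c\,]-\tilde U_+=[\,U-\tilde U\ \ \ g\,]+R. \tag{3.2}
$$
The first matrix on the right has norm at most $(e^2+e_p^2)^{1/2}$ by the Cauchy–Schwarz inequality. Also, Bessel's inequality gives
$$
\|Rz\|_M^2=\sum_{r<i\le\ell}\mu_i^2\,(z,Zy_i)^2\le e_{\mathrm{sv}}^2\|z\|^2 .
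$$
The triangle inequality completes the proof. $\square$

**Remark 1.** The first equality in (3.1) is Brand's identity [2], and the convention $f=0$ for an ignored residual appears, for example, in [12, Section 2.3]. The relation $B^*BQ=Q$ lets us treat the two branches together. In particular, it replaces the analysis of the SVD of a singular $Q$ in [4, Lemma 1]. The variants in [8, 9] avoid that analysis by using a rectangular middle matrix in a separate branch.

### 3.2 Error Bounds

Now let $U=[\,c_1\ \cdots\ c_s\,]$ with $c_1\ne0$. Let $\tilde U_n=V_n\Sigma_nW_n^T$ and $e_n$ be the SVD and the bound after $n$ columns. Let $T_p$ and $T_{\mathrm{sv}}$ count the updates in which each type of truncation occurs. We first recover [4, Corollary 1].

**Corollary 1.** $\;\|U-\tilde U_s\|\le e_s\le T_p\,\mathrm{tol}+T_{\mathrm{sv}}\,\mathrm{tol}_{\mathrm{sv}}$.

*Proof.* The initialization is exact. Apply Theorem 1 to each later column, and use $e_p<\mathrm{tol}$ and $e_{\mathrm{sv}}\le\mathrm{tol}_{\mathrm{sv}}$. $\square$

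The next bound is not needed for the results of [4], but it follows quickly from (3.1). It uses the orthogonality of successive discarded parts, an idea found in [3] and [7]; see also the square root rate in [12].

**Corollary 2.** With the sums taken over all updates,
$$
\|U-\tilde U_s\|\le\Big(\sum e_p^2\Big)^{1/2}+\Big(\sum e_{\mathrm{sv}}^2\Big)^{1/2}
\le\sqrt{T_p}\;\mathrm{tol}+\sqrt{T_{\mathrm{sv}}}\;\mathrm{tol}_{\mathrm{sv}} .
$$

*Proof.* Let $g_n$ be the vector $g$ for column $n$, with $g_1=0$, and set
$$
F_n=[\,c_1-g_1\ \cdots\ c_n-g_n\,]-\tilde U_n .
$$
Then $F_1=0$, and (3.1) gives $F_{n+1}=[\,F_n\ \ 0\,]+R$, where $R$ belongs to the update for column $n+1$.

Suppose $F_nW_n=0$. Then $[\,F_n\ \ 0\,]Z=0$, and hence $[\,F_n\ \ 0\,]R^*=0$ and $F_{n+1}W_{n+1}=RW_{n+1}=0$. By induction, for every $n$,
$$
F_{n+1}F_{n+1}^*=F_nF_n^*+RR^* .
$$
It follows that $\|F_s\|^2\le\sum e_{\mathrm{sv}}^2$. Finally, $U-\tilde U_s=[\,g_1\ \cdots\ g_s\,]+F_s$, and the first term has norm at most $(\sum e_p^2)^{1/2}$ by the Cauchy–Schwarz inequality. $\square$

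Either corollary supplies a number $\varepsilon$ with $\|U-\tilde U\|\le\varepsilon$, where $\tilde U=\tilde U_s$. Let $(\sigma_j,v_j,w_j)$ and $(\tilde\sigma_j,\tilde v_j,\tilde w_j)$ be the ordered singular triplets of $U$ and $\tilde U$, so that $Uw_j=\sigma_jv_j$ and $U^*v_j=\sigma_jw_j$. Both sequences of singular values are continued by zeros. Multiply each pair $\tilde v_j,\tilde w_j$ by a common sign so that $(\tilde v_j,v_j)_M\ge0$; this is the normalization of [4]. Put
$$
\delta_0=\infty,\qquad \delta_j=\sigma_j-\sigma_{j+1}\quad(j\ge1).
$$

**Theorem 2.** Suppose $\|U-\tilde U\|\le\varepsilon$.

**(a)** For all $j\ge1$, $\;|\sigma_j-\tilde\sigma_j|\le\varepsilon$.

**(b)** Suppose $\delta_{j-1},\delta_j>0$ and
$$
\eta_j:=\frac{2\varepsilon}{\delta_{j-1}}+\frac{2\varepsilon}{\delta_j}\le1 .
$$
Then, with $D_j=2\big(1-\sqrt{1-\eta_j^2}\,\big)\le2\eta_j^2$,
$$
\|v_j-\tilde v_j\|_M\le D_j^{1/2},\qquad \|w_j-\tilde w_j\|\le D_j^{1/2}+2\varepsilon/\sigma_j .
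$$

**(c)** Suppose $\sigma_1>\dots>\sigma_{K+1}>0$. For $j=1,\dots,K$, define
$$
\varepsilon_j=j\varepsilon+2\sum_{i<j}\big(\varepsilon_i+\sigma_iE_i^{1/2}\big),\qquad
E_j=2\left(1-\sqrt{\frac{(\sigma_j-2\varepsilon_j)^2-\sigma_{j+1}^2}{\sigma_j^2-\sigma_{j+1}^2}}\;\right),
$$
and suppose $\varepsilon_j\le\delta_j/2$ for all these $j$. Then, for $j=1,\dots,K$,
$$
\|v_j-\tilde v_j\|_M\le E_j^{1/2},\qquad \|w_j-\tilde w_j\|\le E_j^{1/2}+2\varepsilon_j/\sigma_j .
$$

Parts (a) and (c) together are [4, Theorem 3]. The Appendix proves (b) directly and obtains (c) from it by comparing constants.

## 4 Conclusion

In exact arithmetic, an update of the incremental POD algorithm is described by the single sum (3.1). Its leading terms are the returned SVD, and the new error consists of its remaining terms and the ignored residual. This proves the error bound of Fareed and Singler for every combination of truncations, and it also gives a root sum of squares bound. The singular vector estimates follow from a residual argument applied to one triplet at a time. We have not considered rounding errors. The algorithm itself is unchanged, and we refer to [4] for numerical experiments.

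## 5 Appendix

We prove Theorem 2 in the generality of [4, Theorem 4]. Thus $U,\tilde U:X\to Y$ may be any compact operators between real or complex Hilbert spaces. In the complex case, the common sign in the normalization is a scalar of modulus one. We omit subscripts on norms. The appendix of [4] reverses the roles of $v_j$ and $w_j$, and its statement follows from ours by taking adjoints.

*Proof of Theorem 2(a).* This is Weyl's inequality. It is immediate from the classical formula $\sigma_j=\inf\{\|U-L\|:\operatorname{rank}L<j\}$; see [6, Chapter II]. $\square$

The next proof adapts Wedin's argument [10] to one triplet. The use of only the unperturbed gaps, at the cost of a factor of two, is familiar from Yu, Wang, and Samworth [11].

*Proof of Theorem 2(b).* The hypothesis gives $\varepsilon\le\sigma_j/2$, so $\tilde\sigma_j>0$ by (a). Split the approximate singular vectors orthogonally as
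$$
\tilde v_j=v'+a\,v_j+v'',\qquad \tilde w_j=w'+b\,w_j+w''.
$$
Here $v'\in\operatorname{span}\{v_i:i<j\}$ and $v''\perp v_1,\dots,v_j$, and likewise for $w'$ and $w''$. The normalization says that $a\ge0$.

The singular vector equations for $\tilde U$ imply
$$
\|U\tilde w_j-\tilde\sigma_j\tilde v_j\|\le\varepsilon,\qquad
\|U^*\tilde v_j-\tilde\sigma_j\tilde w_j\|\le\varepsilon. \tag{5.1}
$$
Both $U$ and $U^*$ respect the splittings, so (5.1) holds for each of the three components separately. These operators multiply lengths by at least $\sigma_{j-1}$ on the first component and by at most $\sigma_{j+1}$ on the third. With $\alpha=\max(\|v'\|,\|w'\|)$ and $\beta=\max(\|v''\|,\|w''\|)$, we obtain
$$
\sigma_{j-1}\alpha\le\tilde\sigma_j\alpha+\varepsilon,\qquad
\tilde\sigma_j\beta\le\sigma_{j+1}\beta+\varepsilon .
$$
For $j=1$, the first inequality is omitted and $\alpha=0$.

Part (a) and $\alpha,\beta\le1$ now give $\alpha\le2\varepsilon/\delta_{j-1}$ and $\beta\le2\varepsilon/\delta_j$. Hence $\alpha^2+\beta^2\le\eta_j^2$, and both $a$ and $|b|$ are at least $(1-\eta_j^2)^{1/2}$. In particular,
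$$
\|v_j-\tilde v_j\|^2=2-2a\le D_j .
$$

The middle component of the first inequality in (5.1) places $b$ within $\varepsilon/\sigma_j$ of the nonnegative number $\tilde\sigma_ja/\sigma_j$. The same is then true of $|b|$, so $\big|b-|b|\big|\le2\varepsilon/\sigma_j$. The unit vector $w'+|b|w_j+w''$ is therefore within $2\varepsilon/\sigma_j$ of $\tilde w_j$. Its distance from $w_j$ is $(2-2|b|)^{1/2}\le D_j^{1/2}$, which proves the second bound. $\square$

*Proof of Theorem 2(c).* Since $\varepsilon\le\varepsilon_j$, it suffices by (b) to show that $\eta_j\le1$ and $D_j\le E_j$. Put $t_j=2\varepsilon_j/\delta_j$, so that $2\varepsilon/\delta_j\le t_j\le1$. The expression under the square root in $E_j$ factors as
$$
(1-t_j)\left(1-\frac{2\varepsilon_j}{\sigma_j+\sigma_{j+1}}\right)\in[\,0,\,1-t_j\,].
$$
Consequently,
$$
E_j\ge2\big(1-\sqrt{1-t_j}\,\big)\ge t_j. \tag{5.2}
$$
We have $t_1=\eta_1$. For $j\ge2$, the inequalities $\varepsilon_j\ge\varepsilon+2\sigma_{j-1}E_{j-1}^{1/2}$ and $\sigma_{j-1}\ge\delta_j$, together with (5.2), give
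$$
t_j\ge\frac{2\varepsilon}{\delta_j}+4\,t_{j-1}^{1/2}\ge\frac{2\varepsilon}{\delta_j}+t_{j-1}\ge\eta_j. \tag{5.3}
$$
Thus $\eta_j^2\le\eta_j\le t_j\le1$, and (5.2) yields $D_j\le E_j$. $\square$

**Remark 2.** The hypothesis of (b) can be much weaker than that of (c). By (5.3), $t_j/16\ge(t_{j-1}/16)^{1/2}$, so the hypothesis of (c) forces $2\varepsilon/\delta_1\le16^{\,1-2^{K-1}}$. For five modes, this requires $\varepsilon<10^{-18}\sigma_1$. Part (b) applies as soon as $\varepsilon$ is at most a quarter of each adjacent gap, and its bounds are linear in $\varepsilon$.
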